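# Diophantine windows for exact support recovery in deconvolution by multi-penalty regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a fine grid, $\ell^1$-regularization generally fails to identify the support of a blurred spike train. We ask for which weights $\beta$ of a second, quadratic penalty this failure disappears. For Gaussian, Lorentzian and Voigt blur, $\beta$ acts as a bandwidth $\Omega$, and the answer turns out to be arithmetic. For grid size $h\to0$ and almost every configuration of $k\ge3$ spikes with given signs, the admissible bandwidths split into at least a constant times $h^{-1/2}$ separate windows. The last failure occurs at $\Omega\sim\sqrt{6M/h}$, with an explicit constant $M$. The first success occurs much earlier, at $\Omega=h^{-(k-2)/(2k-3)+o(1)}$. We deduce the sharp exponent of the measurement noise that the optimally tuned method tolerates. For Gaussian random matrices, in contrast, the probability of the recovery condition is monotone in $\beta$ in every dimension.

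## 1. Introduction

In spectroscopy and microscopy, a few point sources on top of a weak background are observed through an instrument that blurs them. After discretization on a grid of size $h$, this is an unmixing problem
$$y=A(u^\dagger+v)+w, \tag{1}$$
where $A$ is a convolution, $u^\dagger$ is sparse, $v$ is small in each component, and $w$ is measurement noise. The quantity of interest is the support of $u^\dagger$.

Grasmair and Naumova [10] study support recovery by means of the functional
$$\frac12\|A(u+v)-y\|_2^2+\alpha\|u\|_1+\frac\beta2\|v\|_2^2\to\min_{u,v}, \tag{2}$$
known in statistics as lava [4]. It interpolates between $\ell^1$-regularization ($\beta=\infty$) and the preconditioned Lasso of [11] ($\beta\to0$). For each fixed $\beta$, they derive a recovery condition of the type introduced by Fuchs [8], together with an interval of admissible $\alpha$. Their experiments with random matrices suggest that the condition becomes easier to satisfy as $\beta$ decreases. However, Grasmair, Klock and Naumova [9] give a numerical example in which only a short range of $\beta$ yields the correct support.

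This leads to the following question. *What does the set of admissible $\beta$ look like, and how large can an admissible $\beta$ be?* The second part matters because small values of $\beta$ amplify $w$.

Deconvolution is a natural place to ask it, since neither end of the parameter range is satisfactory. The limit $\beta\to0$ inverts the blur without regularization. For $\beta=\infty$, Duval and Peyré [6, 7] showed that the Fuchs condition generally fails on fine grids and that each spike acquires a spurious neighbour. Poon and Peyré [12] obtain the correct number of spikes by enlarging the model with shift variables. We know of no earlier analysis of (2) in this regime.

We show that the second penalty restores exact recovery, in an irregular way. The parameter $\beta$ determines a cutoff frequency $\Omega$. Spikes at positions $0=x_1<\dots<x_k$ are recovered when the phases $\Omega x_2,\dots,\Omega x_k$ lie within about $h\Omega^2$ of one of $2^{k-1}$ points of a torus. These points are given by the spectral factorizations of an explicit polynomial. A typical line of length $\Omega$ in a $(k-1)$-dimensional torus meets such a target once $\Omega(h\Omega^2)^{k-2}\approx1$. This suggests that the first admissible bandwidth has order
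$$h^{-(k-2)/(2k-3)},$$
and we prove matching upper and lower bounds. A bandwidth that is not adapted to the positions must be at least of order $h^{-1/2}$.

### 1.1. Content of the paper

Section 2 introduces the model and describes the regularized kernel. Section 3 gives an asymptotically exact criterion for admissibility, and Section 4 solves the resulting phase equations. The main results are Propositions 2 and 3 in Section 5. Section 6 draws the consequences for noise and parameter search and compares them with the case of random matrices.

## 2. Multi-Penalty Regularization on a Grid

Let $q$ be a polynomial of degree $p\ge1$ with non-negative coefficients, $q(0)=0$ and $q(1)=1$. The last condition only fixes the unit of length. The operator $A$ acts on real sequences in $\ell^2(\mathbb Z)$ by multiplying
$$\hat u(\xi)=\sum_ju_je^{-\mathrm i\xi hj},\qquad|\xi|\le\pi/h,$$
by $e^{-q(|\xi|)/2}$. The choices $q(\xi)=\xi$ and $q(\xi)=\xi^2$ give Lorentzian and Gaussian blur, and their convex combinations give Voigt profiles.

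Fix $k\ge3$ and signs $\sigma\in\{\pm1\}^k$. A *configuration* is a point $x=(x_2,\dots,x_k)$ with $0=x_1<x_2<\dots<x_k$. We put $j_i=\lfloor x_i/h\rfloor$ and $I=\{j_1,\dots,j_k\}$, and consider
$$\mathcal S^\sigma=\{(u,v)\in\ell^2\times\ell^2:\ \operatorname{supp}u=I,\ \sigma_iu_{j_i}>c,\ \|v\|_\infty<d\}.$$
The union of these sets over $\sigma$ is the class $\mathcal S_{c,d,I}$ of [10]. By scaling we take $c=1$. Throughout, the background level $d=d(h)$ satisfies
$$d/h^2\to\infty,\qquad d\le h^{3/2}. \tag{3}$$

**Definition 1.** A parameter $\beta\in(0,\infty]$ *tolerates* the noise level $\delta\ge0$ if there is $\alpha>0$ such that the minimizer $u_{\alpha,\beta}$ of (2) has support $I$ for all data (1) with $(u^\dagger,v)\in\mathcal S^\sigma$ and $\|w\|_2\le\delta$. It is *admissible* if it tolerates $\delta=0$. Its *bandwidth* $\Omega\ge0$ is defined by
$$q(\Omega)=\max\{0,\log(1/\beta)\}.$$
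We write $\Omega_{\rm first}$ for the infimum of the bandwidths of admissible parameters, and $\Omega_{\rm last}$ for the supremum of those of non-admissible ones.

In all estimates, $x$ ranges over a fixed closed cube $\mathcal X$ of configurations. The constants $C$ and $\Omega_0$ are large and depend only on $q$, $k$ and $\mathcal X$. Terms $o(1)$ refer to $h\to0$ and are uniform in $x$ and in the parameters under consideration.

Let $G$ be the convolution with multiplier
$$f(\xi)=\frac{1+\beta}{1+\beta e^{q(|\xi|)}},$$
read as $e^{-q(|\xi|)}$ for $\beta=\infty$. Put $\gamma=(1+1/\beta)\alpha$.

**Lemma 1.** *The minimizer $u_{\alpha,\beta}$ is the unique solution $u$ of*
$$G(u^\dagger-u)+b\in\gamma\operatorname{sgn}(u),\qquad b:=G(v+A^{-1}w), \tag{4}$$
*where $\operatorname{sgn}(0)=[-1,1]$. For $\beta\le1$ we have $\|GA^{-1}\|_{2\to2}\le\beta^{-1/2}$.*

*Proof.* We eliminate the second variable of (2) as in [10, Lemma 1] and multiply by $1+1/\beta$. This leaves
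$$\tfrac12\langle G(u-A^{-1}y),u-A^{-1}y\rangle+\gamma\|u\|_1.$$
For fixed $h$ this functional is strongly convex, and (4) is its optimality condition. Finally, $fe^{q/2}\le(1+\beta)/(2\sqrt\beta)$. ∎

The function $f$ decreases from $1$ to $0$ on $[0,\infty)$. Hence there is a random variable $\Lambda\ge0$ with $\mathbb P(\Lambda>\xi)=f(\xi)$, which we regard as a random cutoff. With $a=\min\{h\Lambda,\pi\}$, the entries of $G$ are $G_{jl}=g_{j-l}$, where
$$g_n=\frac h\pi\int_0^{\pi/h}f(\xi)\cos(\xi hn)\,d\xi=\mathbb E\,\frac{\sin(an)}{\pi n}.$$
We also define
$$K(t)=\int_0^\infty f(\xi)\cos(\xi t)\,d\xi=\mathbb E\,\frac{\sin(\Lambda t)}t,\qquad
\psi(t)=\begin{cases}\pi/\sinh(\pi t),&p=1,\\1/t,&p\ge2.\end{cases}$$

**Lemma 2.** *For all $\beta$ and $1\le s\le5$ we have $\mathbb E\Lambda^s\le C(1+\Omega)^s$. For $\Omega\ge\Omega_0$ and $\varepsilon:=\min\{h\Omega,1\}$, the following hold.*

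*(a) $\varepsilon/C\le g_0\le C\varepsilon$, and for $n\neq0$,*
$$g_n\ge-g_0/4,\qquad|g_n|\le1/|n|,\qquad g_0-g_n\ge\varepsilon\min\{1,\varepsilon^2n^2\}/C.$$

*(b) $\sum_n|g_n|\le C\log(1/h)$ and $\sum_n|g_{n+1}-g_n|\le C\varepsilon\log(1/h)$.*

*(c) If $\Omega\le1/h$, then*
$$g_n=\frac h\pi K(hn)+O(e^{-1/h}),\qquad g_0-g_n=\frac{\varepsilon^3n^2}{6\pi}\bigl(1+O(\Omega^{-1}+\varepsilon^2n^2)\bigr).$$

*(d) $K(0)=\Omega+O(1)$. On compact subsets of $\mathbb R\setminus\{0\}$,*
$$K(t)=O(1),\quad K'(t)=\Omega\psi(t)\cos(\Omega t)+O(1),\quad K''(t)=-\Omega^2\psi(t)\sin(\Omega t)+O(\Omega).$$
*Moreover, $\partial_\Omega K=O(1)$ and $\partial_\Omega K'=O(\Omega)$ on $\mathbb R$.*

*Proof.* Let $\Omega\ge1$ and $\mu=q(\Omega)/\Omega\ge1$. Since $q(\xi)/\xi$ is non-decreasing, $|q(\xi)-q(\Omega)|\ge\mu|\xi-\Omega|$ for $\xi\ge0$. Also $q'(\Omega)\le p\mu$. The formula for $f$ therefore gives
$$\mathbb P(|\Lambda-\Omega|>r)\le3e^{-\mu r},\qquad0\le\partial_\Omega f(\xi)\le p\mu e^{-\mu|\xi-\Omega|}. \tag{5}$$
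This proves the moment bound for $\Omega\ge1$. The remaining case follows because $f$ is non-increasing in $\beta$.

By (5), $\mathbb Ea\le C\varepsilon$, and $a\ge\varepsilon/2$ with probability at least $1/2$. Part (a) then follows from $\sin y/y\ge-1/4$ and $1-\sin y/y\ge\min\{1,y^2\}/C$.

For (b), we use $|g_n|\le1/|n|$ and
$$\Bigl|\frac{\sin(a(n+1))}{n+1}-\frac{\sin(an)}n\Bigr|\le\frac{2a}{n+1}\qquad(n\ge0).$$
On $[0,\pi/h]$, the derivatives $f'$ and $f''$ are bounded by a power of $1/h$, uniformly in $\beta$. Two integrations by parts thus give $|g_n|\le h^{-C}n^{-2}$. Splitting both sums at $|n|=h^{-C-1}$ proves (b).

In (c), the first formula follows from (5) and $\pi/h-\Omega\ge2/h$. The second follows from Taylor's formula and $|a-\varepsilon|\le h|\Lambda-\Omega|$.

For (d), we claim that, for bounded $t\ne0$,
$$\mathbb Ee^{\mathrm i\Lambda t}=t\psi(t)e^{\mathrm i\Omega t}+O(1/\Omega).$$
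If $p\ge2$, then $\mathbb E|\Lambda-\Omega|\le3/\mu\le C/\Omega$, which suffices. If $p=1$, then $\Lambda$ has the law of $\Omega+L$ conditioned to be positive, where $L$ is standard logistic. The conditioning removes mass at most $e^{-\Omega}$, and $\mathbb Ee^{\mathrm iLt}=\pi t/\sinh(\pi t)$. This proves the claim.

We now differentiate $\mathbb E\sin(\Lambda t)/t$ and use (5) to replace the factors $\Lambda$ and $\Lambda^2$ by $\Omega$ and $\Omega^2$. This gives the expansions. The bounds on the $\Omega$-derivatives follow by integrating the second estimate in (5) against $1$ and $\xi$. ∎

## 3. Sets of Exact Support Recovery: A Local Criterion

We begin with the restrictions that the two kinds of noise impose.

**Lemma 3.** *Let $h$ be small. If $\beta$ is admissible, then $d\le Ch^2(1+\Omega)^3$. If it tolerates $\delta$, then, with $\bar\Omega=\min\{\Omega,1/h\}$,*
$$\delta\le Ch^{-3/2}e^{-q(\bar\Omega-2)/2}.$$

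In particular, (3) forces $\Omega_{\rm first}\to\infty$, and $\beta=\infty$ is not admissible on fine grids.

*Proof.* Take $u^\dagger_{j_i}=2\sigma_i$. Suppose that $b$ vanishes on $I$ and that both $b$ and $-b$ arise in (4) from permitted noise. The two minimizers are supported on $I$ and solve the same strictly convex problem there. Hence they equal a common $u$.

Put $z=u^\dagger-u$ and $r=Gz$. By (4), $|r_0|=\gamma$ and $|r_{\pm1}|+|b_{\pm1}|\le\gamma$. Therefore
$$|b_1|\le|r_1-2r_0+r_{-1}|.$$
Since $\langle Gz,u\rangle\ge0$, we have $\langle Gz,z\rangle\le\langle Gu^\dagger,u^\dagger\rangle\le4k^2g_0$. The multiplier of the second difference is bounded by $(h\xi)^2$. The Cauchy–Schwarz inequality for the form $\langle G\cdot,\cdot\rangle$ thus yields
$$|b_1|\le C(\mathbb Ea\;\mathbb Ea^5)^{1/2}\le C\min\{1,h(1+\Omega)\}^3. \tag{6}$$

Fix a real Schwartz function $\chi_0$ with spectrum in $[-1,1]$ and $\chi_0(0)=1$, and put $\chi(t)=\chi_0(t)\prod_i(t-hj_i)$. Then $|\chi(h)|\ge h/C$.

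First take $b_j=s\chi(hj)$ with $s>0$. Since $f\ge1/e$ on $[-1,1]$, Fourier inversion shows that $v=G^{-1}b$ satisfies $\|v\|_\infty\le Cs$. We may therefore choose $s=d/(2C)$, and (6) gives the first claim. In particular, $\bar\Omega\ge2$ for small $h$.

Next take $b_j=s\chi(hj)\cos((\bar\Omega-1)hj)$. Its spectrum lies in $\bar\Omega-2\le|\xi|\le\bar\Omega$, where $f\ge1/2$. Thus $w=AG^{-1}b$ satisfies
$$\|w\|_2\le Csh^{-1/2}e^{-q(\bar\Omega-2)/2}.$$
Choose $s$ so that the right-hand side equals $\delta$. Then (6) gives $sh\le C$, which is the second claim. ∎

As in [6], the main obstacle to recovery is the slope of the Fuchs certificate at the spikes. For $\Omega\ge\Omega_0$, define $\zeta\in\mathbb R^k$ and the normalized slopes $\Phi_i$ by
$$\sum_lK(x_i-x_l)\zeta_l=K(0)\sigma_i,\qquad\Phi_i(x,\Omega)=\frac{\sigma_i}\Omega\sum_{l\ne i}\zeta_lK'(x_i-x_l).$$
These quantities do not depend on $h$. For $\theta=(\theta_2,\dots,\theta_k)$ in $\mathbb T^{k-1}=(\mathbb R/2\pi\mathbb Z)^{k-1}$ and $\theta_1=0$, put
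$$F_i(x,\theta)=\sum_{l\ne i}\sigma_i\sigma_l\,\psi(x_i-x_l)\cos(\theta_i-\theta_l),\qquad i=1,\dots,k.$$
By Lemma 2(d), the matrix $(K(x_i-x_l)/K(0))$ equals $\mathrm{Id}+O(1/\Omega)$ and has bounded derivatives in $x$ and $\Omega$. Thus $\zeta=\sigma+O(1/\Omega)$, and $\zeta$ has bounded derivatives too. A second application of Lemma 2(d) gives
$$\Phi=F(x,\Omega x)+O(1/\Omega),\qquad D_x\Phi=\Omega\,(D_\theta F)(x,\Omega x)+O(1),\qquad\partial_\Omega\Phi=O(1). \tag{7}$$

**Proposition 1.** *Let $0<\eta<1$. For all sufficiently small $h$ and all $x\in\mathcal X$, the following hold.*

*(a) If $\beta$ is admissible, then $\Omega\ge\Omega_0$ and*
$$\|\Phi(x,\Omega)\|_\infty\le(1+\eta)\,h\Omega^2/6.$$

*(b) If $\Omega\ge h^{-3/10}$ and*
$$\|\Phi(x,\Omega)\|_\infty\le(1-\eta)\,h\Omega^2/6,$$
*then $\beta$ tolerates $\delta=h^3\sqrt\beta$, with $\alpha$ determined by $\gamma=g_0/2$.*

*Proof.* In both cases $\Omega\to\infty$ uniformly, by Lemma 3 in (a) and by assumption in (b). Hence $h=o(\varepsilon)$, and
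$$G_{II}=g_0\mathrm{Id}+O(h)=g_0(\mathrm{Id}+o(1)).$$

We first derive an expansion common to both parts. Suppose that
$$\|b\|_\infty\le\min\{h,\varepsilon^2\},\qquad\sup_j|b_{j+1}-b_j|=o(\varepsilon^3). \tag{8}$$
Let $z$ be the vector supported on $I$ for which $r=Gz+b$ satisfies $r_{j_i}=\sigma_ig_0/2$ for all $i$. Then $z_{j_i}=\sigma_i/2+o(1)$.

Let $0<|n|<1/\varepsilon$, which can occur only if $\varepsilon=h\Omega<1$. By Lemma 2(c,d), the matrix $G_{II}/g_0$ differs from $(K(x_i-x_l)/K(0))$ by $O(h)$. Hence $z_{j_l}=\zeta_l/2+O(\varepsilon)$. For $l\ne i$, Taylor's formula gives
$$g_{j_i-j_l+n}-g_{j_i-j_l}=\frac{h^2n}\pi K'(x_i-x_l)+O(h^3n^2\Omega^2).$$
Note that $h^3\Omega^2=\varepsilon^3/\Omega$. Summing over $l$ and writing $\phi_i=6\Phi_i/(h\Omega^2)$, we obtain
$$\sigma_ir_{j_i+n}-\frac{g_0}2=-\Bigl(\frac12+o(1)\Bigr)(g_0-g_n)+\frac{\varepsilon^3}{12\pi}\bigl(n\phi_i+o(1)n^2\bigr). \tag{9}$$

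To prove (a), take $v=w=0$, and let $\sigma'$ be the sign vector of the minimizer $u$ on $I$. By (4), $u^\dagger-u=\gamma G_{II}^{-1}\sigma'$ on $I$, and this vector also has signs $\sigma'$. So $u^\dagger$ has signs $\sigma'$, that is, $\sigma'=\sigma$. Consequently $u^\dagger-u=(2\gamma/g_0)z$ with $b=0$, and (4) requires $\|r\|_\infty\le g_0/2$.

Suppose that $|\phi_i|>1+\eta$. Since $\Phi$ is bounded, $h\Omega^2\le C$, and so $\varepsilon=o(1)$. By Lemma 2(c), the right-hand side of (9) is then positive for $n=\operatorname{sgn}\phi_i$. This contradiction proves (a).

To prove (b), note that Lemmas 1 and 2(b), together with (3), give
$$\|b\|_\infty\le Ch^{3/2}\log(1/h),\qquad|b_{j+1}-b_j|\le C\varepsilon h^{3/2}\log(1/h)+2h^3.$$
As $\varepsilon\ge h^{7/10}$, condition (8) holds. The vector $u=u^\dagger-z$ has support $I$ and signs $\sigma$. It remains to show that $|r_j|\le g_0/2$ for $j\notin I$.

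Write $j=j_i+n$, where $j_i$ is a nearest element of $I$. By Lemma 2(a),
$$r_j=z_{j_i}g_n+O(h)=\sigma_ig_n/2+o(g_0).$$
Hence $\sigma_ir_j>-g_0/2$ for all $n$, and $\sigma_ir_j<g_0/2$ for $|n|\ge1/\varepsilon$.

For $|n|<1/\varepsilon$ we use (9). Choose $\eta'>0$ small in terms of $\eta$. If $\varepsilon|n|\le\eta'$, then (9) is negative by Lemma 2(c) and $|\phi_i|\le1-\eta$. Otherwise
$$|\phi_i/n|\le C/(\Omega\varepsilon|n|)=o(1),$$
and (9) is negative by Lemma 2(a). Thus $u$ solves (4). ∎

**Remark 1.** The lower bound on $d$ in (3) serves only to exclude bounded bandwidths. Without it, and in particular for $v=0$, Proposition 1 remains valid for all bandwidths above any threshold that tends to infinity with $1/h$. We make no claim about bounded bandwidths in that case.

## 4. Phases of Exact Cancellation

For $\Omega\ll h^{-1/2}$, Proposition 1 requires the point $\Omega x$ to be close to a zero of $F(x,\cdot)$. These zeros can be found explicitly by the classical factorization of a positive polynomial as a squared modulus.

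For $p\ge2$ put $X_i=x_i$ and $\omega_i=1$. For $p=1$ put $X_i=e^{2\pi x_i}$ and $\omega_i=\sqrt{2\pi X_i}$. In both cases
$$\psi(x_i-x_l)=\frac{\omega_i\omega_l}{X_i-X_l}.$$
Define the polynomials
$$P(X)=\prod_i(X-X_i),\qquad W(X)=\sum_i\omega_i^2\frac{P(X)^2}{(X-X_i)^2}.$$
Then $W$ has degree $2k-2$ and is positive on $\mathbb R$. We call $x$ *regular* if the complex roots of $W$ are simple.

**Lemma 4.** *For every configuration, $F(x,\cdot)$ has a zero. If $x$ is regular, there are exactly $2^{k-1}$ zeros, and $D_\theta F$ is injective at each of them. The regular configurations form an open set whose complement has measure zero.*

*Proof.* Put
$$Q_\theta(X)=\sum_i\sigma_i\omega_ie^{\mathrm i\theta_i}\frac{P(X)}{X-X_i}.$$
For real $X$, expansion in partial fractions gives
$$\frac{|Q_\theta(X)|^2-W(X)}{P(X)^2}=\sum_{i\ne l}\frac{\sigma_i\sigma_l\omega_i\omega_l\cos(\theta_i-\theta_l)}{(X-X_i)(X-X_l)}=2\sum_i\frac{F_i(x,\theta)}{X-X_i}. \tag{10}$$
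Hence $F(x,\theta)=0$ if and only if $|Q_\theta|^2=W$ on $\mathbb R$.

Choosing one root from each conjugate pair of roots of $W$ gives a polynomial $Q$ of degree $k-1$ with $|Q|^2=W$. Every such polynomial arises in this way, up to a unimodular factor. It satisfies $|Q(X_i)|=\omega_i|P'(X_i)|$. By Lagrange interpolation, exactly one unimodular multiple of $Q$ equals some $Q_\theta$ with $\theta_1=0$. This proves the existence of zeros and their number.

Let $x$ be regular, let $\theta$ be a zero, and suppose that $D_\theta F\,y=0$, where $y_1=0$. Write $Q=Q_\theta$, let $\dot Q$ be its derivative in the direction $y$, and let a bar denote conjugation of coefficients. By (10),
$$\dot Q\,\overline Q+Q\,\overline{\dot Q}=0.$$
Since $W=Q\overline Q$ has simple roots, $Q$ and $\overline Q$ are coprime. So $Q$ divides $\dot Q$, and comparison of degrees shows that $\dot Q/Q$ is constant. Its value at $X_i$ is $\mathrm iy_i$. Hence all $y_i$ equal $y_1=0$.

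The discriminant of $W$ is real analytic on the connected set of configurations. For the last claim it is therefore enough to find one regular configuration.

Let $p\ge2$. For two points, $W$ is a positive quadratic and has simple roots. Adding a point $L$ replaces $W$ by $(X-L)^2W+P^2$. After division by $L^2$, this converges locally uniformly to $W$ as $L\to\infty$. Thus all but two of its roots converge to the distinct roots of $W$. The other two tend to infinity and form a non-real conjugate pair. Induction yields a regular configuration for every $k$.

For $p=1$, replace this configuration $x$ by $sx$ and substitute $X=1+2\pi sY$. As $s\to0$, a scalar multiple of $W$ converges to the polynomial just constructed, which has the same degree. So $sx$ is regular for small $s$. ∎

## 5. Admissible Parameters

We need a quantitative form of Kronecker's theorem. Estimates of this kind are known as bounds on the ergodization time of a linear flow [2, 3]. Related hitting time statistics are studied in [5]. We include a short proof of the version we use.

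**Lemma 5.** *For each $n$ there is $R>0$ with the following property. Let $T,\tau>0$ and $x\in\mathbb R^n$, and assume that $|\nu\cdot x|\ge R/T$ for all $\nu\in\mathbb Z^n$ with $0<|\nu|\le R/\tau$. Then every $\theta\in\mathbb T^n$ lies within distance $\tau$ of $\Omega x$ for some $\Omega\in[T/2,T]$.*

*Proof.* Let $\chi\ne0$ be a real Schwartz function on $\mathbb R^{n+1}$ with spectrum in the ball of radius $1/2$. For large $r$, the function $H(y)=(1-|y|^2)\chi(ry)^2$ has positive integral. It is non-positive outside the unit ball, and $\hat H$ vanishes at all points of norm at least $r$. Put $R=4r$. Poisson summation gives
$$\sum_{l\in\mathbb Z^n}\int_{\mathbb R}H\Bigl(\frac{\Omega x-\theta-2\pi l}\tau,\frac{4\Omega}T-3\Bigr)d\Omega
=\frac T4\Bigl(\frac\tau{2\pi}\Bigr)^n\sum_{\nu\in\mathbb Z^n}e^{\mathrm i\nu\cdot(3Tx/4-\theta)}\hat H\Bigl(\tau\nu,-\frac T4\nu\cdot x\Bigr).$$
By assumption only the term $\nu=0$ survives, and it is positive. Hence some argument of $H$ on the left lies in the unit ball. ∎

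We can now locate the first window.

**Proposition 2.** *Let*
$$\rho=\frac{k-2}{2k-3},$$
*and let $\mathcal X$ be a closed cube of regular configurations. For every $\lambda\ge C$ and all sufficiently small $h$,*
$$\lambda^{-1}h^{-\rho}\le\Omega_{\rm first}\le\lambda h^{-\rho}$$
*holds for all $x\in\mathcal X$ outside a set of measure at most $C\lambda^{3-2k}$. Moreover, for almost every configuration,*
$$\Omega_{\rm first}=h^{-\rho+o(1)}\qquad\text{as }h\to0,$$
*at a rate that may depend on the configuration.*

*Proof.* We first show that, for each $\Omega\ge\Omega_0$ and $\tau>0$,
$$\bigl|\{x\in\mathcal X:\|\Phi(x,\Omega)\|_\infty\le\tau\}\bigr|\le C\tau^{k-1}. \tag{11}$$
By Lemma 4 and compactness, there is $\kappa>0$ such that $|D_\theta F\,y|\ge\kappa|y|$ for all $y$ at every point of $\mathcal X\times\mathbb T^{k-1}$ where $\|F\|_\infty\le\kappa$. We may assume that $\tau\le\kappa/2$.

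Divide $\mathcal X$ into $O(\Omega^{k-1})$ cubes of side at most $s/\Omega$, with $s$ a small constant. Consider one that meets the set in (11), at a point $x'$. By (7), $\|F(x',\Omega x')\|_\infty\le\kappa$. Again by (7), $D_x\Phi/\Omega$ differs from $(D_\theta F)(x',\Omega x')$ by at most $\kappa/2$ throughout the cube. So $\Phi$ expands distances in this cube by a factor of at least $\kappa\Omega/2$. The part of the set in this cube therefore has diameter at most $C\tau/\Omega$. Summing over the cubes proves (11).

For $0<\tau\le1$ and $T\ge2\Omega_0$, let $E(T,\tau)$ be the set of $x\in\mathcal X$ with $\|\Phi(x,\Omega)\|_\infty\le\tau$ for some $\Omega\in[\Omega_0,T]$. Define $E'(T,\tau)$ in the same way with $\Omega\in[T/2,T]$. Since $\partial_\Omega\Phi$ is bounded, we may restrict $\Omega$ to a grid of spacing $\tau$ at the cost of replacing $\tau$ by $C\tau$. Thus (11) gives
$$|E(T,\tau)|\le CT\tau^{k-2}. \tag{12}$$

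Now assume that $T\tau\ge C$. By (7), $x\in E'(T,\tau)$ as soon as $\Omega x$ comes within $\tau/C$ of a zero of $F(x,\cdot)$ for some $\Omega\in[T/2,T]$. Such a zero exists by Lemma 4. By Lemma 5, every $x\notin E'(T,\tau)$ therefore lies in a slab $|\nu\cdot x|<R/T$ with $0<|\nu|\le C/\tau$. As $k-1\ge2$, it follows that
$$|\mathcal X\setminus E'(T,\tau)|\le\sum_{0<|\nu|\le C/\tau}\frac C{T|\nu|}\le\frac C{T\tau^{k-2}}. \tag{13}$$

Observe that $1/3\le\rho<1/2$, and that
$$T(hT^2)^{k-2}=(h^\rho T)^{2k-3}.$$
Let $T=\lambda^{-1}h^{-\rho}$. If $\Omega_{\rm first}<T$, then $x\in E(T,hT^2)$ by Proposition 1(a). By (12), this set has measure at most $C\lambda^{3-2k}$.

Next let $T=\lambda h^{-\rho}$ and $\tau=hT^2/48$. Then $T\tau\ge\lambda^3/48$, so (13) applies. For $x\in E'(T,\tau)$, Proposition 1(b) with $\eta=1/2$ provides an admissible bandwidth in $[T/2,T]$. The complement of this set again has measure at most $C\lambda^{3-2k}$. This proves the first assertion.

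For the second, the same argument treats all $h\in(2^{-n-1},2^{-n}]$ at once, with the exceptional sets
$$E(T_-,2^{-n}T_-^2)\quad\text{and}\quad\mathcal X\setminus E'(T_+,2^{-n}T_+^2/96),\qquad T_\pm=n^{\pm1}2^{n\rho}.$$
Their measures are $O(n^{3-2k})$, which is summable. The Borel–Cantelli lemma gives the claim almost everywhere in $\mathcal X$. By Lemma 4, countably many such cubes cover almost all configurations. ∎

Beyond the first window, success and failure alternate over a much longer range.

**Proposition 3.** *Let $x_2,\dots,x_k$ be linearly independent over $\mathbb Q$, and put*
$$M=\max_i\sum_{l\ne i}|\psi(x_i-x_l)|,\qquad M_0=\min_\theta\max_i\sum_{l\ne i}|\psi(x_i-x_l)\cos(\theta_i-\theta_l)|.$$
*As $h\to0$, the following hold.*

*(a) $\sqrt h\,\Omega_{\rm last}\to\sqrt{6M}$.*

*(b) The set of admissible $\beta$ has at least $h^{-1/2}/C_x$ connected components, where $C_x$ may depend on $x$.*

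*(c) We have $M_0>0$. If $\mathcal S^\sigma$ is replaced in Definition 1 by the full class $\mathcal S_{c,d,I}$, then $\sqrt h\,\Omega_{\rm first}\to\sqrt{6M_0}$.*

*Proof.* By Kronecker's theorem and compactness, every non-empty open subset of the torus is met by $\Omega x$ in every interval of $\Omega$ of some fixed length. The function $\|F(x,\cdot)\|_\infty$ has minimum $0$ by Lemma 4. Its maximum is $M$, attained with phases in $\{0,\pi\}$.

Fix a small $\eta>0$. By (7), there is $L$ such that every sufficiently remote interval of length $L$ contains one bandwidth with $\|\Phi\|_\infty<\eta M$ and another with $\|\Phi\|_\infty>(1-\eta)M$. Also, $\|\Phi\|_\infty\le(1+\eta)M$ for all large $\Omega$. Proposition 1 therefore gives
$$\frac{1-\eta}{1+\eta}M-o(1)\le\frac{h\Omega_{\rm last}^2}6\le\frac{1+\eta}{1-\eta}M,$$
which proves (a).

For (b), take $\eta=1/10$. Every interval of length $L$ in the range $M/3\le h\Omega^2/6\le2M/3$ then contains an admissible and a non-admissible bandwidth. This range has length of order $h^{-1/2}$.

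For (c), the equality $M_0=0$ would require three pairwise orthogonal unit vectors in the plane. The parameter $\alpha$ in Proposition 1(b) does not depend on $\sigma$. So that proposition applies to the full class, with $\max_\sigma\|\Phi\|_\infty$ in place of $\|\Phi\|_\infty$. Since $\min_\theta\max_\sigma\|F\|_\infty=M_0$, Lemma 3 and (7) give the lower bound. The upper bound follows from the regular returns of $\Omega x$ to each neighbourhood of a minimizing $\theta$. ∎

**Remark 2.** The exponents $\rho$ for $k=3,4,5$ are $1/3$, $2/5$ and $3/7$. They do not depend on the blur or on the signs. By Proposition 3(c), however, no window of that order serves all sign patterns at once. The sufficient condition of [10] covers all signs, so it cannot detect these windows.

## 6. Applications. Noise Tolerance and Random Matrices

Let $\delta_{\max}$ be the supremum of the noise levels tolerated by some $\beta$.

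**Proposition 4.** *For almost every configuration,*
$$\delta_{\max}=\exp\bigl(-h^{-p\rho+o(1)}\bigr).$$
*In a closed cube of regular configurations, any single $\beta$ is admissible only on a set of measure at most $C(h\Omega^2)^{k-1}$.*

*Proof.* The proof of Proposition 2 produces a bandwidth $\Omega=h^{-\rho+o(1)}$ to which Proposition 1(b) applies. It tolerates $\delta=h^3e^{-q(\Omega)/2}$. Conversely, every admissible parameter has $\bar\Omega\ge h^{-\rho+o(1)}$, and Lemma 3 gives the matching upper bound. The last assertion follows from Proposition 1(a) and (11). ∎

**Remark 3.** A parameter that serves a fixed positive fraction of the cube must have $\Omega\gtrsim h^{-1/2}$. For three spikes and Gaussian blur, it tolerates noise of size at most $\exp(-\mathrm{const}/h)$, whereas the best parameter tolerates $\exp(-h^{-2/3+o(1)})$.

Finding such a parameter requires a fine search. By Proposition 4 and a union bound, a list of bandwidths of order $h^{-\rho}$ that serves a fixed fraction of the cube needs at least a constant times $h^{-(k-1)/(2k-3)}$ entries. This quantifies, for deconvolution, the difficulty with grid searches reported in [9].

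Both noise levels decay faster than any power of $h$. Proposition 4 is thus also a limitation of the method, valid for every choice of $(\alpha,\beta)$. It concerns the exact support of the minimizer. Approximate localization is much less demanding [6, 7].

We finally turn to the matrices used in the experiments of [10]. For $A\in\mathbb R^{m\times N}$, a support $I$ and its complement $J$, the recovery condition of that paper reads $\|Z_\beta\|_{\infty\to\infty}<1$, where
$$A_\beta=(\mathrm{Id}+AA^*/\beta)^{-1}A,\qquad Z_\beta=A_{\beta,J}^*A_I(A_{\beta,I}^*A_I)^{-1}.$$

**Proposition 5.** *Let $A$ have i.i.d. centred Gaussian entries, and let $|I|\le m$. Then $\mathbb P(\|Z_\beta\|_{\infty\to\infty}<1)$ is non-increasing in $\beta\in(0,\infty]$.*

*Proof.* Let $\Pi$ be the orthogonal projection onto $(\operatorname{ran}A_I)^\perp$, and put $V=A_{\beta,I}(A_{\beta,I}^*A_I)^{-1}$. Then
$$A_I^*V=\mathrm{Id},\qquad A_J^*V=Z_\beta,\qquad\Pi(\mathrm{Id}+AA^*/\beta)V=0.$$
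Hence $V=A_I(A_I^*A_I)^{-1}-\Pi A_JZ_\beta/\beta$. Applying $A_J^*$ gives
$$Z_\beta=(\mathrm{Id}+B/\beta)^{-1}Z_\infty,\qquad B=A_J^*\Pi A_J.$$
Conditionally on $A_I$ and $\Pi A_J$, the matrix $B$ is fixed, and $Z_\beta$ is centred Gaussian with covariance
$$(\mathrm{Id}+B/\beta)^{-2}\otimes(A_I^*A_I)^{-1}$$
times the variance of the entries. This is non-decreasing in $\beta$ in the semidefinite order. By Anderson's inequality [1], enlarging the covariance of a centred Gaussian vector cannot increase the probability of a symmetric convex set. Taking expectations completes the proof. ∎

Thus the monotone trend in Table 1 of [10] holds in expectation for every matrix size, while for a blur the admissible set can have arbitrarily many components.
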